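\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Gen}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\corank}{\operatorname{corank}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{An eigenvector of a random sign matrix is uniform\\ at exponential resolution}
\author{Claude}
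\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be the coupling matrix of the Sherrington--Kirkpatrick model with
sign disorder: a symmetric $N\times N$ matrix with zero diagonal and
independent fair signs above it. We prove that, for large $N$ and any index
$k$, the $k$th unit eigenvector of $X$, taken with a random sign, can be
coupled to a uniform point of the sphere so that the two are within
$e^{-cN}$ with probability at least $1-N^{-c}$. The exponential scale is
optimal up to the value of $c$. Consequently, a linear number of leading
binary digits of all $N$ coordinates have asymptotically the same joint law,
in total variation, as for Gaussian disorder. Moreover, all but a vanishing
fraction of directions lie exponentially close to the spherical ground state
of some sign disorder. The proof combines a positive comparison for the
Kac--Rice density, a low-degree approximation of its weight, and a
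non-resonance estimate at exponentially large frequencies.
\end{abstract}

\section{The coupling and its ground-state application}

Pei~\cite{Pei} compares the Sherrington--Kirkpatrick (SK) Gibbs measures for
Gaussian couplings and for bounded symmetric couplings, such as fair signs.
The comparison covers arbitrary bounded functions of finitely many replicas,
and it carries the critical overlap law of Du and Huang~\cite{DH} to sign
disorder. It needs positive temperature, since one coupling must change the
Gibbs weights by only a factor $1+O(N^{-1/2})$. We ask what remains at zero
temperature in the spherical model, whose ground state is the top eigenvector
of the coupling matrix. For the Gaussian orthogonal ensemble (GOE) this
vector is uniform on the sphere. For signs it takes finitely many values, so
the two laws are mutually singular. The question is then one of resolution:
how closely must one look at the ground state to see that the disorder is
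discrete? We show that one must look at an exponentially small scale, and that
the same holds for every other eigenvector.

The principle that a Wigner eigenvector resembles a uniform vector is
surveyed by O'Rourke, Vu and Wang~\cite{OVW}. Gaussian limits for its entries
were proved under moment matching by Knowles and Yin~\cite{KY} and by Tao and
Vu~\cite{TV}, who allow $N^\delta$ entries. Bourgade and Yau~\cite{BY} removed
the matching, and Benigni and Lopatto~\cite{BL} give quantitative versions.
Bao, Bucht and Schnelli~\cite{BBS} treat order statistics at the edge, and
Osman~\cite{Osman} proves Gumbel laws. These results concern particular
statistics of the vector.

Much finer scales appear in the study of singularity and eigenvalue gaps.
Nguyen, Tao and Vu~\cite{NTV} and Campos, Jenssen, Michelen and
Sahasrabudhe~\cite{CJMS} exclude arithmetic structure in eigenvectors and
near-kernel vectors, the latter down to exponential scales. Those
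anti-concentration bounds do not identify a law. Our result identifies the law
of the entire vector at such a scale.

Let $X$ be symmetric with $X_{ii}=0$ and independent fair signs $X_{ij}$,
$i<j$. Let $\lambda_1\le\dots\le\lambda_N$ be its eigenvalues. Let $u_k$ be a
unit eigenvector for $\lambda_k$, chosen by any fixed rule and multiplied by
an independent fair sign. Let $U$ be uniform on the unit sphere of $\R^N$.

\begin{theorem}[Exponential resolution]\label{thm:main}
There is an absolute constant $c>0$ such that, for all sufficiently large $N$
and every $1\le k\le N$, some coupling of $u_k$ and $U$ satisfies
\begin{equation}\label{eq:main}
 \PP\bigl(|u_k-U|>e^{-cN}\bigr)\le N^{-c}.
\end{equation}
Conversely, every coupling satisfies
$\PP(|u_k-U|\le2^{-N/2-1})\le2^{1-N}$.
\end{theorem}

The theorem treats one eigenvector at a time. We do not determine the best
constant in the exponent.

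\begin{corollary}[Digits and ground states]\label{cor:digits}
There is $c>0$ such that the following hold for large $N$ and every $k$.
\begin{enumerate}
\item[(a)] For every integer $0\le m\le cN$, the laws of
$(\lfloor2^mu_k(i)\rfloor)_{i\le N}$ and $(\lfloor2^mU_i\rfloor)_{i\le N}$
are within $N^{-c}$ in total variation.
\item[(b)] All unit vectors outside a set of uniform measure $N^{-c}$ lie
within $e^{-cN}$ of a maximizer of $x^{\mathsf T}Xx$ on the unit sphere, for
some sign matrix $X$.
\end{enumerate}
\end{corollary}

The digits in (a) carry order $N^2$ bits, a fixed fraction of all the
randomness in $X$.

The proof adds noise to the eigenvector and then reduces it in two stages.
Section~\ref{sec:density} treats a Gaussian component of variance $N^{-0.1}$.
Section~\ref{sec:poly} lowers the variance to about $N^{-21}$, using the short
integer relations of Section~\ref{sec:generic}.
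Sections~\ref{sec:resonance} and~\ref{sec:exp} pass from this polynomial scale
to the exponential one. The main point there is that the signed Kac--Rice
Jacobian is a polynomial in $X$. Only a bounded cutoff has to be approximated,
and the resulting weight has low degree in every row. A single large Fourier
coordinate then gains $e^{-cN}$, while expanding the weight in the few rows
involved costs $e^{o(N)}$.

Several ingredients come from earlier work. From~\cite{Pei} we take the
mixture interpolation and the derivative bounds that keep the expectation of a
nonnegative observable, an idea credited there to Talagrand. Adding and then
removing a Gaussian component is the standard strategy described
in~\cite{EY}. The Kac--Rice formula is applied to such a component by Chen, Lu
and Sen~\cite{CLS}. Section~\ref{sec:resonance} uses the swapping argument of
Kahn, Koml\'os and Szemer\'edi~\cite{KKS}, and averages over the vector in the
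spirit of~\cite{Tik,CJMS}. Fourier local limit theorems at exponential
resolution are familiar from number partitioning~\cite{BCP}.

All estimates below are for large $N$ and are uniform in $k$. An event holds
\emph{with overwhelming probability} if it fails with probability $O(N^{-p})$
for every $p$. We write $a\prec b$ if $|a|\le N^\delta b$ with overwhelming
probability for every $\delta>0$.

We use two known spectral estimates. Let $H$ be symmetric, with independent,
centered, uniformly subgaussian entries on and above the diagonal, and a
common off-diagonal variance in $[1/2,2]$. By~\cite[Theorems~2.8--2.10]{BGK},
\begin{equation}\label{eq:wigner}
 \norm H\prec\sqrt N,\qquad
 \max_j\norm{u_j(H)}_\infty\prec N^{-1/2},\qquad
 \sup_E\#\{j:|\lambda_j(H)-E|\le N^{-1/2}\}\prec1 .
\end{equation}
If the off-diagonal entries are identically distributed, then
by~\cite[Corollary~2.2]{NTV},
\begin{equation}\label{eq:gap}
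 \PP\Bigl(\min_{j\ne k}|\lambda_j(H)-\lambda_k(H)|\le N^{-0.505}\Bigr)
 \le CN^{-0.005}.
\end{equation}
The spectral decomposition and~\eqref{eq:wigner} give
\begin{equation}\label{eq:resolvent}
 \sup_E\max_{a,b}\bigl|(H-E-\ii y)^{-1}_{ab}\bigr|\prec(Ny)^{-1},
 \qquad N^{-0.6}\le y\le N^{-1/2}.
\end{equation}
By the resolvent expansion, \eqref{eq:resolvent} persists when boundedly many
entries are changed by amounts $\prec1$. So does~\eqref{eq:wigner}, whose last
two bounds follow from~\eqref{eq:resolvent} at $y=N^{-1/2}$.

\section{The eigenvector density and positive comparison}\label{sec:density}

Let $\Sph$ be the sphere of radius $\sqrt N$, with area $|\Sph|$ and uniform
probability measure $\sigma$. Until Section~\ref{sec:exp}, $\norm\cdot_1$ is
the norm of $L^1(\sigma)$. Write $v_k(H)=\sqrt N\,u_k(H)$. Let $G$ be an
independent GOE matrix with off-diagonal variance one, and put
\[
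 \eta=N^{-0.51},\qquad\theta=N^{-0.48},\qquad t_1=N^{-0.1}.
\]
A symmetric random matrix $Y$ is \emph{admissible} if its entries on and above
the diagonal are independent, uniformly subgaussian and centered, with a
common off-diagonal variance in $[1/2,1]$. We allow one \emph{exceptional}
entry, which need only be independent and uniformly subgaussian. We write
$\partial_e$ for the derivative in the entry $Y_e$, $e=\{i,j\}$.

\subsection{The Kac--Rice density}

Let $H=Y+\sqrt t\,G$ with $Y$ admissible and $N^{-22}\le t\le1$. For
$v\in\Sph$ set
\[
 P=I-\frac{vv^{\mathsf T}}N,\quad E_v=\frac{v^{\mathsf T}Hv}N,\quad
 M=(PHP-E_v)|_{v^\perp},\quad \widehat H=PHP+E_v(I-P),
\]
and
\[
 \phi(x)=\tfrac12|\Sph|\,(2\pi tN)^{-(N-1)/2}e^{-|Px|^2/(2tN)} .
\]
Let $D_0=|\det M|$ if $M$ has exactly $k-1$ negative eigenvalues, and let
$D_0=0$ otherwise. The eigenvectors of $H$ are the zeros of the tangent field
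$v\mapsto PHv$, whose derivative at a zero is $M$. The vector $PGv$ has
covariance $NP$ and is independent of $(PGP,v^{\mathsf T}Gv)$. The Kac--Rice
formula, conditional on $Y$, therefore reads
\begin{equation}\label{eq:KR}
 \E F(H,v_k(H))=\int\E\bigl[\phi(Yv)D_0F(\widehat H,v)\bigr]\,\sigma(dv),
 \qquad F\ge0 .
\end{equation}
Here $F$ may also depend on $Y$ and on any variables used to generate it. We
penalize small gaps by setting
\begin{equation}\label{eq:rho}
 Q=\eta^2\tr M^{-2},\qquad D=D_0e^{-Q},\qquad\rho(v)=\E[\phi(Yv)D].
\end{equation}
By~\eqref{eq:KR}, the measure $\rho\sigma$ depends only on the law of $H$, and
$\rho\sigma\le\Law(v_k(H))$. The function $D$ is smooth in $Y$, since it
vanishes to infinite order where $M$ is singular.

Call a set of configurations $(Y,G,v)$ \emph{negligible} if, for every $p$,
the $\PP\otimes\sigma$ integral of $(1+\norm Y)^p\phi(Yv)D_0e^{-Q/2}$ over it
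is $O(N^{-p})$. Since $\norm{M^{-1}}\le\sqrt Q/\eta$, every product of a
fixed-order derivative of $\phi$ at $Yv$ and one of $D$ is at most
$N^C(1+\norm Y)^C\phi(Yv)D_0e^{-Q/2}$. We may thus discard polynomially many
negligible sets. By~\eqref{eq:KR}, a property of $(Y,\widehat H,v)$ fails only
on a negligible set if, with overwhelming probability, $(Y,H,v_k(H))$ either
has the property or has $Q>\log^2N$.

Put $Z_i=N^{-1}\sum_{a\ne i}Y_{ia}v_a$.

\begin{lemma}[Bounds at an eigenvector]\label{lem:planted}
Each of the following holds outside a negligible set.
\begin{enumerate}
\item[(a)] $\norm Y,\norm M\le N$ and $\norm v_\infty\le N^{0.001}$. For all
$i$, $|(PYv)_i|\le N^{0.001}\sqrt{tN}$ and $|Z_i|\le\theta$.
\item[(b)] $D(Y)>0$. With $G$ and $v$ fixed, every real symmetric $z$ with
$\sum_e|z_e|\le1/\theta$ satisfies
\[
 \tfrac12D(Y)\le D(Y+z)\le2D(Y),\qquad
 |\partial_{e_1}\cdots\partial_{e_q}D(Y+z)|\le C_q\theta^qD(Y).
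\]
\item[(c)] $|\sum_{b\in T}y_bv_b|\le N^{0.001}|T|^{1/2}$. Here $S$ and $T$ are
given disjoint index sets, $|S|$ is bounded, and each $y_b$ is a centered,
uniformly subgaussian function of the variables generating the entries
$\{a,b\}$, $a\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $v=v_k(H)$ and assume $Q\le\log^2N$.

For (c), let $\Gamma$ and $\Gamma'$ be the resolvents at $E+\ii N^{-1/2}$ of
$H$ and of its minor on $S^c$. With $B=H_{S^c,S}$, the Schur complement
formula gives
\[
 y^{\mathsf T}\Gamma y=y^{\mathsf T}\Gamma'y
 +(y^{\mathsf T}\Gamma'B)\,\Gamma_{SS}\,(B^{\mathsf T}\Gamma'y).
\]
The pairs $(y_b,B_{b\cdot})$ are independent of each other and of $\Gamma'$.
The usual moment bounds for bilinear forms and~\eqref{eq:resolvent} give
$y^{\mathsf T}\Gamma'y\prec|T|N^{-1/2}$ and
$|y^{\mathsf T}\Gamma'B|\prec|T|^{1/2}$. An exceptional entry of $B$ is split
off; it multiplies a single coordinate of $\Gamma'y$. Hence
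$y^{\mathsf T}\Gamma y\prec|T|N^{-1/2}$, simultaneously for $|E|\le N$ by a net
argument. At $E=\lambda_k$ we have
$(y\cdot v)^2\le\sqrt N\operatorname{Im}y^{\mathsf T}\Gamma y$, which proves (c).

The same argument with $y_b=G_{bi}$ gives $(Gv)_i\prec\sqrt N$. Now (a)
follows from~\eqref{eq:wigner}, $Yv=\lambda_kv-\sqrt t\,Gv$ and
$PYv=-\sqrt t\,PGv$.

For (b), $M$ is affine in $Y$, and for $i\ne j$,
\[
 \partial_{ij}M=P(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T})P-2N^{-1}v_iv_jP .
\]
For $i=j$ the right side is halved. By~\eqref{eq:wigner} and the bound on $Q$,
we have $\tr|M|^{-1}\prec\eta^{-1}$ and
$\bigl||M|^{-1/2}Pe_i\bigr|^2\prec(N\eta)^{-1}$. So
$|M|^{-1/2}(\partial_eM)|M|^{-1/2}$ has trace norm $\prec N^{-0.49}$. For
complex $z$ with $\sum|z_e|\le2/\theta$, we can therefore write
\[
 M(Y+z)=|M|^{1/2}(\operatorname{sgn}M+B_z)|M|^{1/2},
 \qquad\norm{B_z}_{\rm tr}\le N^{-0.005}.
\]
The determinant changes by a factor $1+o(1)$. The inverse changes by
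$O(N^{-0.005}\norm{M^{-1}})$ in trace norm, so $Q$ changes by
$O(N^{-0.005}Q)=o(1)$. For real $z$ the number of negative eigenvalues is
unchanged. Thus $D(Y+z)/D(Y)$ extends holomorphically to this ball and equals
$1+o(1)$ there. Cauchy's estimates give (b).
\end{proof}

\subsection{Uniformity with a Gaussian component}

We use the following form of the cumulant expansion. Let $\nu$ be a
subgaussian law, and let $\mu$ be a signed measure with subgaussian tails. For
every $p$ and every smooth $f$ with derivatives of polynomial growth,
\begin{equation}\label{eq:expansion}
 \int f\,d\mu=\sum_{q<p}a_q\int f^{(q)}\,d\nu+\int f^{(p)}\,d\mu_p ,
\end{equation}
where the $a_q$ are bounded and $\mu_p$ has subgaussian tails. To see this,
take $a_0=\mu(\R)$ and $\mu_1(dx)=(\mu-a_0\nu)((x,\infty))\,dx$, and iterate.
The coefficients are found by testing on polynomials. The measure $\mu_p$ is a
bounded linear combination of two uniformly subgaussian laws. When $f$ is a
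function of one matrix entry, the remainder is thus a combination of
expectations with an exceptional entry.

\begin{proposition}[Gaussian-divisible couplings]\label{prop:divisible}
If $Y=\sqrt{1-t_1}\,X$ and $t_1\le t\le2t_1$, then
$\norm{\rho-1}_1\le N^{-c}$.
\end{proposition}

\begin{proof}
Put $K(Y,v)=\phi(Yv)\E_GD$ and $\vartheta=N^{-0.44}$. The function
$\log\phi(Yv)$ is quadratic in $Y$. Under Lemma~\ref{lem:planted}(a), its first
derivatives are $O(\vartheta)$ and its second derivatives are
$O(\vartheta^2)$. With part (b), this gives the positive comparison
\begin{equation}\label{eq:positive}
 |\E\,\partial_{e_1}\cdots\partial_{e_q}K(Y,v)|
 \le C_q\vartheta^q\rho(v)+\operatorname{err}(v),
\end{equation}
where $\norm{\operatorname{err}}_1=O(N^{-p})$ for every $p$. The bound holds
for every admissible $Y$, with the corresponding $\rho$.

We have $K(OYO^{\mathsf T},Ov)=K(Y,v)$ for orthogonal $O$. Hence $\rho$ is
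smooth, and its derivative along the rotation in the $(i,j)$ plane is
\[
 \mathcal L_{ij}\rho
 =\sum_{a\ne i,j}\E\bigl[(Y_{ia}\partial_{ja}-Y_{ja}\partial_{ia})K\bigr]
 +2\E\bigl[Y_{ij}(\partial_{jj}-\partial_{ii})K\bigr].
\]
Apply~\eqref{eq:expansion} with $\nu$ the entry law, $\mu(dx)=x\,\nu(dx)$ and
$p=10$. Then $a_0=a_2=0$ by symmetry, and the terms with $q=1$ cancel in the
first sum. By~\eqref{eq:positive},
\[
 |\mathcal L_{ij}\rho|\le C(N\vartheta^4+\vartheta^2)\rho
 +\operatorname{err}_{ij},\qquad\norm{\operatorname{err}_{ij}}_1\le N^{-3}.
\]
After rescaling to the unit sphere,
$|\nabla\rho|^2=\sum_{i<j}(\mathcal L_{ij}\rho)^2$. The main terms are bounded
pointwise by the same function $\rho$, so they add in $\ell^2$. This gives
$\norm{\nabla\rho}_1\le CN^{0.24}$.

The Gaussian inequality $\E|f-\E f|\le C\E|\nabla f|$ of Maurey and
Pisier~\cite{Pisier}, applied to a function of $x/|x|$, yields
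\[
 \Bigl\lVert\rho-\int\rho\,d\sigma\Bigr\rVert_1
 \le CN^{-1/2}\norm{\nabla\rho}_1\le CN^{-0.26}.
\]
Finally, $\int\rho\,d\sigma=\E e^{-Q}$, with $Q$ evaluated at $v_k(H)$. Outside
the event in~\eqref{eq:gap}, we have $Q\prec N^{-0.01}$ by~\eqref{eq:wigner}.
Hence $\int\rho\,d\sigma\ge1-N^{-c}$.
\end{proof}

\section{Generic vectors and short relations}\label{sec:generic}

A probability density is close to $1$ in $L^1$ as soon as it is close to $1$
on a set of almost full measure. We may therefore work with typical uniform
vectors, and need no prior arithmetic information about eigenvectors.

Fix a large absolute integer $A\ge5$, to be specified in
Lemma~\ref{lem:seed}. Put $L=3A+10$, $\kappa=4^{-3L-1}$ and
$n_0=\lfloor N^{1/4}\rfloor$. Fix disjoint sets $T_1,\dots,T_{120}\subset[N]$
of size $n_0$. A vector $v\in\R^N$ is \emph{generic} if it has the following
properties, for a constant $c_1>0$.
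\begin{enumerate}
\item[(G1)] $\norm v_\infty\le\sqrt{3\log N}$.
\item[(G2)] For every $|s|\le\sqrt{3\log N}$ and every set of at most
$N^{1/4}$ forbidden indices, there is a set $W$ of $L$ other indices with
$|s-\sum_{a\in W}v_a|\le N^{-A}$. We call $W$ an \emph{$s$-set}.
\item[(G3)] If $T\in\{[N],T_1,\dots,T_{120}\}$, $T'\subset T$ and
$|T'|\ge\kappa|T|$, then
\[
 \sum_{b\in T'}\sin^2(\omega v_b)\ge c_1|T|\min\{\omega^2,1\}
 \qquad\text{for }|\omega|\le e^{c_1|T|}.
\]
\end{enumerate}

\begin{lemma}[Most vectors are generic]\label{lem:generic}
Let $g$ be a standard Gaussian vector. If $c_1$ is small enough, then with
probability at least $1-N^{-1/5}$ all the vectors $ag$, $0.99\le a\le1.01$,
are generic.
\end{lemma}

\begin{proof}
Property (G1) is a union bound. For (G3), we have
$\PP(|\sin\omega g_1|\le\delta\min\{|\omega|,1\})\le C\delta$ for
$\omega\ne0$. Take $\delta$ small in terms of $\kappa$. By Hoeffding's
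inequality, at most $\kappa|T|/2$ indices in $T$ satisfy this inequality,
except with probability $e^{-c|T|}$. Take a union bound over an $N^{-3}$-net
of $1/N\le|\omega|\le2e^{c_1|T|}$. Smaller frequencies reduce to $\omega=1/N$
by (G1).

For (G2), split the indices into $L$ almost equal blocks. Let $\mu_j$ be the
empirical law of the allowed coordinates in block $j$. By Hoeffding's
inequality and a net, with overwhelming probability,
\[
 |\widehat\mu_j(\omega)-e^{-\omega^2/2}|\le N^{-1/3}
 \qquad\text{for }|\omega|\le N^{A+2}.
\]
This holds for all forbidden sets at once, since they change $\widehat\mu_j$
by $O(N^{-3/4})$. Convolve $\mu_1*\dots*\mu_L$ with a Gaussian of standard
deviation $N^{-A-1}$. By Fourier inversion, the resulting density differs from
the $N(0,L)$ density by
$O(N^{-1/3}\log N+N^{A+2-L/3})$. It therefore exceeds $N^{-1/4}$ at every
$|s|\le2\sqrt{\log N}$. This forces an atom of $\mu_1*\dots*\mu_L$ within
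$N^{-A}/2$ of $s$.
\end{proof}

In particular, the set $\Gen$ of generic points of $\Sph$ has
$\sigma(\Gen)\ge1-2N^{-1/5}$.

We shall twice use a local form of Hyers' stability theorem~\cite{Hyers}.
Suppose that $f$ is bounded on $[-a,a]$ and that
$|f(x+y)-f(x)-f(y)|\le\delta$ whenever all three points lie in this interval.
Then
\begin{equation}\label{eq:hyers}
 |f(x)-xf(a)/a|\le5\delta .
\end{equation}
Indeed, we may assume $f(a)=0$. Let $m$ and $m'$ be the suprema of $|f|$ on
$[0,a]$ and $[0,a/2]$. Doubling gives $m'\le(m+\delta)/2$, and the reflection
$x\mapsto a-x$ gives $m\le m'+\delta$. Hence $m\le3\delta$. Negative $x$ follow
from $|f(0)|\le\delta$.

A \emph{relation} for $v$ is a nonzero $\alpha\in\{0,\pm1\}^N$ with at most
$3L$ nonzero coordinates and $|\alpha\cdot v|\le3N^{-A}$.

\begin{lemma}[Relations generate the tangent space]\label{lem:span}
If $v\in\Gen$, then each $Pe_i$ is a linear combination
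$\sum_\alpha c_\alpha\alpha$ of relations with $\sum|c_\alpha|\le\log N$.
\end{lemma}

\begin{proof}
By duality, it suffices to show that $|\xi\cdot Pe_i|\le\log N$ whenever
$|\xi\cdot\alpha|\le1$ for all relations. Choose an $s$-set $W(s)$ for each
$|s|\le\sqrt{3\log N}$, and put $f(s)=\xi\cdot\one_{W(s)}$.

Given $s,s',s+s'$ in this range, use (G2) to choose disjoint sets $W,W',W''$
for them, avoiding $W(s)$, $W(s')$ and $W(s+s')$. Then
$\one_{W''}-\one_W-\one_{W'}$ is a relation. So are $\one_W-\one_{W(s)}$ and
its two analogues. Hence $|f(s+s')-f(s)-f(s')|\le4$. Similarly, a new
$v_i$-set $W$ and the relation $e_i-\one_W$ give $|\xi_i-f(v_i)|\le2$.

By~\eqref{eq:hyers}, $\xi=sv+\xi'$ for some $s$, with
$\norm{\xi'}_\infty\le22$. Since $Pv=0$, we get
$|\xi\cdot Pe_i|\le22(1+|v_i|)\le\log N$.
\end{proof}

\section{Disorder transfer at polynomial resolution}\label{sec:poly}

Throughout this section $N^{-22}\le t\le N^{-20}$.

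\begin{proposition}[Polynomial resolution]\label{prop:poly}
The law of $v_k(X+\sqrt t\,G)$ is within $N^{-c}$ of $\sigma$ in total
variation.
\end{proposition}

Let $\nu_{0,e}$ be the law of $X_e$, and let $\nu_{1,e}$ be the law of
$\sqrt{1-t_1}\,X_e+\sqrt{t_1}\,G_e$. Let $Y^s$ have independent entries with
laws $(1-s)\nu_{0,e}+s\nu_{1,e}$, and let $\rho_s$ be the corresponding
density~\eqref{eq:rho}. The kernel $\phi$ is now far narrower than one matrix
entry. We show that its derivatives are nevertheless small after averaging
over the signs.

\subsection{Smoothing by sign changes}

\begin{lemma}[A local limit bound]\label{lem:llt}
Let $v\in\Gen$, $1/2\le h\le1$, and $T'\subset T_j$ with $|T'|\ge\kappa n_0$.
Let $f$ be the density of $h\sum_{b\in T'}\varepsilon_bv_b+N^{-11}g$, for
independent fair signs $\varepsilon_b$ and a standard Gaussian $g$. Then
$|f'/f|(y)\le Cn_0^{-1/4}$ for $|y|\le n_0^{3/4}$, and
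$|f'/f|(y)\le N^{22}(|y|+N)$ for all $y$.
\end{lemma}

\begin{proof}
The second bound holds for each Gaussian in the mixture. For the first, put
$V=h^2\sum_{T'}v_b^2$. Then $V\ge cn_0$ by (G3). Tilt the law by
$e^{\lambda x}$ so that its mean is $y$; this requires
$\lambda=O(n_0^{-1/4})$. The tilted density $f_\lambda$ has variance
$(1+o(1))V$, and
\[
 |\widehat f_\lambda(\omega)|
 \le\exp\Bigl(-\tfrac14\sum_{T'}\sin^2(h\omega v_b)-\tfrac12N^{-22}\omega^2\Bigr).
\]
By (G3), frequencies above $\log^{-2}N$ contribute less than any power of $N$
to the inversion formulas for $f_\lambda$ and $f_\lambda'$. At lower
frequencies, (G1) gives $|\widehat f_\lambda(\omega)|\le e^{-cV\omega^2}$ and a
cubic Taylor error $O(V|\omega|^3\log N)$ in $\log\widehat f_\lambda$. Thus
$f_\lambda(y)\sim(2\pi V)^{-1/2}$ and $|f_\lambda'(y)|\le C/V$. Finally,
$f'/f=f_\lambda'/f_\lambda-\lambda$.
\end{proof}

A \emph{weight} $F$ is a product of one derivative
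$\partial_{e_1}\cdots\partial_{e_q}D$, of $q'$ factors of the form $Z_i$, and
of $q''$ factors of the form $v_a/N$. Its degree is $q+q'+2q''$. A derivative
$\partial_eF$ is a sum of weights of the next degree. Under
Lemma~\ref{lem:planted}(a) and (b),
\begin{equation}\label{eq:weight}
 |F(Y+z)|\le C\theta^{\deg F}D(Y)\qquad\text{if }\sum|z_e|\le1/\theta .
\end{equation}
For $\mathbf i=(i_1,\dots,i_p)$, let $\phi_{\mathbf i}$ be the corresponding
partial derivative of $\phi$ on $\R^N$. We call $\phi_{\mathbf i}(Yv)F$ a
\emph{term} of order $p+\deg F$.

\begin{lemma}[A first derivative bound]\label{lem:seed}
Let $Y=Y^s$, except possibly in one exceptional entry. If $A$ is large enough,
every term of order $m\le120$ satisfies
\[
 \norm{\one_\Gen\,\E[\phi_{\mathbf i}(Yv)F]}_1\le CN^{-m/20}.
\]
\end{lemma}

\begin{proof}
Since $\phi(x)=\phi(Px)$, Lemma~\ref{lem:span} expresses $\phi_{\mathbf i}$
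through the directional derivatives
$\phi_{\boldsymbol\alpha}=\partial_{\alpha_1}\cdots\partial_{\alpha_p}\phi$
along relations, at a cost of $\log^pN$. We prove that, for $v\in\Gen$ having
these relations,
\begin{equation}\label{eq:seed}
 |\E[\phi_{\boldsymbol\alpha}(Yv)F]|
 \le Cn_0^{-p/4}\theta^{\deg F}\rho(v)+\operatorname{err}_{\boldsymbol\alpha}(v),
\end{equation}
where $\norm{\operatorname{err}_{\boldsymbol\alpha}}_1$ is smaller than any
power of $N$. This suffices, as there are polynomially many possible
$\boldsymbol\alpha$.

Write each nonexceptional off-diagonal entry as
$Y_e=Y_e'+h\beta_e\varepsilon_e$. Here $\beta_e$ is the indicator of the more
likely mixture component, $h\in\{1,\sqrt{1-t_1}\}$ is the size of the sign in
that component, and $\varepsilon_e$ is a fair sign independent of
$(Y_e',\beta_e)$. Delete from every $T_j$ the supports of the relations and
the endpoints of the exceptional entry.

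Call $b\in T_j$ \emph{active} if, for some sign $\varepsilon_b$, we have
$\beta_{ab}=1$ and $\varepsilon_{ab}=\varepsilon_b\alpha_j(a)$ for all $a$ in
the support of $\alpha_j$. Rows are active independently, each with
probability at least $4\kappa$. Condition on everything except the signs
$\varepsilon_b$ of the active rows. These remain independent and fair. Let
$Y^\circ$ be the matrix obtained by setting them to zero. Then
\begin{equation}\label{eq:move}
 Yv=Y^\circ v+\sum_{j\le p}S_j\alpha_j+O(N^{1-A}),\qquad
 S_j=h\sum_{b\in T_j\text{ active}}\varepsilon_bv_b,
\end{equation}
because $\varepsilon_b$ contributes only
$h\varepsilon_b\,\alpha_j\cdot v$ to $(Yv)_b$.

Discarding a negligible set, we may assume that each $T_j$, $j\le p$, has at
least $2\kappa n_0$ active rows. We may also assume that
Lemma~\ref{lem:planted}(a) and (b) hold for some choice of the signs. Since
$n_0\theta\le N^{-0.23}$, the bound~\eqref{eq:weight} then applies on the whole
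cube of sign values, and $D$ is comparable to $D(Y^\circ)$ there.

Replace $F$ by its Taylor polynomial in the signs about zero, of a large fixed
order $p_1$. The error is at most $C(n_0\theta)^{p_1}\theta^{\deg F}D$. The
absolute coefficients sum to at most $C\theta^{\deg F}D(Y^\circ)$. Next drop
the error in~\eqref{eq:move}. At the points concerned, derivatives of $\phi$ of
order at most $121$ are bounded by $N^{C_0}\phi$, with $C_0$ independent of
$A$. For $p_1$ and $A$ large enough, both replacements thus contribute at most
the first term of~\eqref{eq:seed}. They also change $\phi$ by at most a
factor $2$.

For each monomial of the Taylor polynomial, condition on its boundedly many
signs. Let $S_j'$ be the remaining sums, and absorb the fixed terms into a
vector $x$. Write
$\phi(\cdot)=\E\widetilde\phi(\cdot+N^{-11}\sum_jg_j\alpha_j)$, where the $g_j$
are standard Gaussians and $\widetilde\phi$ is a Gaussian kernel with at least
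half the covariance of $\phi$. Let $y_j=S_j'+N^{-11}g_j$ have density $f_j$.
Integration by parts gives
\[
 \E\,\phi_{\boldsymbol\alpha}\Bigl(x+\sum_jS_j'\alpha_j\Bigr)
 =(-1)^p\,\E\Bigl[\widetilde\phi\Bigl(x+\sum_jy_j\alpha_j\Bigr)
 \prod_j\frac{f_j'}{f_j}(y_j)\Bigr].
\]
By Lemma~\ref{lem:llt}, the part where all $|y_j|\le n_0^{3/4}$ is at most
$Cn_0^{-p/4}\E\phi(Yv)$. This gives the first term of~\eqref{eq:seed}. The part
where some $|g_j|>N$ contributes at most $N^{CN}e^{-N^2/3}$, since
$\widetilde\phi$ and $D$ are at most $N^{CN}$. In the remaining part the
product is at most $N^C$ and some $|S_j|$ exceeds $n_0^{3/4}/2$. That set is
negligible by Lemma~\ref{lem:planted}(c).
\end{proof}

\subsection{Improving the bound and interpolating}

\begin{lemma}[Derivatives at the natural scale]\label{lem:improve}
Let $Y=Y^s$ and $m\le5$. Every term of order between $m$ and $120$ satisfies
\[
 \norm{\one_\Gen\,\E[\phi_{\mathbf i}(Yv)F]}_1\le\theta^m\log^CN .
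\]
\end{lemma}

\begin{proof}
For orders at least $60$ this follows from Lemma~\ref{lem:seed}. For
$\mathbf i=\varnothing$ it follows from~\eqref{eq:weight}. We use downward
induction on the order and, at each order, upward induction on the length of
$\mathbf i$.

We have $\sum_av_a\phi_{\mathbf ia}=0$, because $\phi$ is constant in the
direction $v$. Hence
\[
 \sum_{a\ne i}v_a\partial_{ia}\bigl[\phi_{\mathbf i}(Yv)\bigr]
 =\sum_{a\ne i}v_a(v_a\phi_{\mathbf ii}+v_i\phi_{\mathbf ia})
 =(N-2v_i^2)\phi_{\mathbf ii}.
\]
Apply~\eqref{eq:expansion}, with $\mu(dx)=x\,\nu(dx)$ and $p=60$, to each entry
appearing in the factor $Z_i$ of $\E[\phi_{\mathbf i}Z_iF]$. Since $a_0=0$ and
$a_1=1$,
\begin{align*}
 \Bigl(1-\frac{2v_i^2}N\Bigr)\E[\phi_{\mathbf ii}F]
 ={}&\E[\phi_{\mathbf i}Z_iF]
 -\frac1N\sum_{a\ne i}v_a\E[\phi_{\mathbf i}\partial_{ia}F]\\
 &-\frac1N\sum_{a\ne i}v_a\Bigl(\sum_{q=2}^{59}a_q
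 \E\,\partial_{ia}^q(\phi_{\mathbf i}F)+\operatorname{rem}_a\Bigr).
\end{align*}
The terms on the right of the first line have the same order as the left side,
with one fewer derivative on $\phi$. Those with $q\ge2$ have higher order. The
remainders have orders between $60$ and $120$, so Lemma~\ref{lem:seed} applies
to them. All coefficients are bounded by powers of $\log N$, by (G1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
As in~\cite{Pei}, $\partial_s\rho_s$ is a sum over entries $e$. In the $e$th
summand, $\phi(Yv)D$ is integrated against $\nu_{1,e}-\nu_{0,e}$ in that entry
and against the mixture in all the others. Apply~\eqref{eq:expansion} with
$\mu=\nu_{1,e}-\nu_{0,e}$ and $p=60$. Off the diagonal,
$a_0=\dots=a_3=0$ and $a_4=O(t_1)$. On the diagonal, $a_0=a_1=0$ and
$a_2=O(t_1)$. Lemmas~\ref{lem:seed} and~\ref{lem:improve} give
\[
 \norm{\one_\Gen\,\partial_s\rho_s}_1
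 \le\bigl(N^2(t_1\theta^4+\theta^5)+N(t_1\theta^2+\theta^3)\bigr)\log^CN
 \le N^{-0.01}.
\]
At $s=1$ the matrix $H$ has the law of
$\sqrt{1-t_1}\,X+\sqrt{t_1+t}\,G$. Proposition~\ref{prop:divisible} gives
$\norm{\rho_1-1}_1\le N^{-c}$. After decreasing $c$, we obtain
$\int(1-\rho_0)_+\,d\sigma\le N^{-c}$. This proves the claim, since
$\rho_0\sigma\le\Law(v_k(X+\sqrt t\,G))$.
\end{proof}

\section{Resonances at exponential frequencies}\label{sec:resonance}

Put $R=e^{c_0N}$, where $0<c_0\le c_1/100$ is a small absolute constant. For
$\xi,v\in\R^N$ define
\[
 \Lambda_v(\xi)=\sum_{a<b}\sin^2(\xi_av_b+\xi_bv_a),
\]
so that $|\E e^{\ii\xi\cdot Xv}|\le e^{-\Lambda_v(\xi)/2}$.

\begin{proposition}[Many large coordinates]\label{prop:global}
Let $\Xi$ be the set of $\xi\in[-2R,2R]^N$ having more than $N^{1/5}$
coordinates of modulus at least $1/2$. If $c_0$ is small enough, a standard
Gaussian vector $g$ satisfies, with probability at least $1-2N^{-1/5}$,
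\[
 \int_\Xi e^{-\Lambda_g(\xi)/2}\,d\xi\le\exp(-N^{1.1}/5).
\]
\end{proposition}

The proof needs a large deviation bound for the rank. Bounds of this kind are
due to Rudelson~\cite{Rudelson} and to Hunter, Kwan, Sauermann and
Sawhney~\cite{HKSS}. We include a short proof of the version needed here, by
the method of~\cite{KKS}. Let $\mathsf P_s$ be the law on $\Z^n$ with
independent coordinates of characteristic function $e^{-s(1-\cos x)}$.

\begin{lemma}[Large corank]\label{lem:corank}
Let $\Delta$ be an $n\times n$ matrix with independent rows of law
$\mathsf P_{1/8}$. For large $n$ and all $r$,
$\PP(\corank\Delta=r)\le8^ne^{-rn/100}$.
\end{lemma}

\begin{proof}
Let $V$ be a rational subspace of codimension $r$. Let
$\mathbb T_V\subset(\R/2\pi\Z)^n$ be the annihilator of $V\cap\Z^n$, with its
Haar probability measure. Then
\[
 \mathsf P_s(V)=\int_{\mathbb T_V}e^{-sq},\qquad q(x)=\sum_j(1-\cos x_j).
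\]
Let $\Pi$ be the orthogonal projection onto the tangent space $V^\perp$. On
$\mathbb T_V$ we have $|\nabla q|^2\le2q$, and the Laplacian of $q$ is
$\sum_j\Pi_{jj}\cos x_j\ge r-q$. Write $\av\cdot$ for the average with weight
$e^{-sq}$. Integration by parts gives
$r-\av q\le s\av{|\nabla q|^2}\le2s\av q$. Since
$\partial_s\log\mathsf P_s(V)=-\av q$, the function
$(1+2s)^{r/2}\mathsf P_s(V)$ is nonincreasing. In particular,
\begin{equation}\label{eq:lazy}
 \mathsf P_{1/8}(V)\le(9/10)^{r/2}\,\mathsf P_{1/16}(V),\qquad
 \mathsf P_{1/16}(V)\le(8/9)^{r/2}.
\end{equation}

Let $p(V)$ be the probability that the first $n-r$ rows span $V$. Choosing a
basis among the rows gives
\[
 \PP(\corank\Delta=r)\le2^n\sum_Vp(V)\,\mathsf P_{1/8}(V)^r .
\]
Subspaces with $\mathsf P_{1/8}(V)\le e^{-n/100}$ contribute at most
$2^ne^{-rn/100}$. For any other $V$, we have $r\le n/10$ by~\eqref{eq:lazy}.

For such $V$, take $m=\lfloor n/2\rfloor$ new independent vectors of law
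$\mathsf P_{1/16}$. Given that they lie in $V$, each is in the span of its
predecessors with probability at most $(8/9)^{n/4}e^{n/100}\le1/n$. So they
lie in $V$ and are linearly independent with probability at least
$\frac12\mathsf P_{1/16}(V)^m$. If the first $n-r$ rows also span $V$, then
$n-r-m$ of those rows complete the new vectors to a basis, and the other $m$
lie in $V$. Hence
\[
 \tfrac12\,p(V)\,\mathsf P_{1/16}(V)^m\le2^np'(V)\,\mathsf P_{1/8}(V)^m,
\]
where $p'(V)$ is the probability that the new vectors and the first $n-r-m$
rows span $V$. Since $\sum_Vp'(V)\le1$, these subspaces contribute at most
$2\cdot4^n(9/10)^{rm/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Let $S$ consist of the first $n=\lfloor N/3\rfloor$ indices, and put $T=S^c$.
All frequency integrals below are over $[-2R,2R]$ in each coordinate. Given
$\xi_S$, define
\[
 \norm{(x,\zeta)}=\Bigl(\sum_{a\in S}\sin^2(\xi_ax+\zeta g_a)\Bigr)^{1/2},
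 \qquad
 \mathcal F(\xi_S)=\iint e^{-\norm{(x,\zeta)}^2/4}\,d\zeta\,\gamma(dx),
\]
where $\gamma$ is the standard Gaussian law. The function $\norm\cdot$ is even
and subadditive on $\R^2$.

\emph{An integral bound.} For an entry $\Delta_{11}$ of the matrix in
Lemma~\ref{lem:corank}, $\E e^{2\ii x\Delta_{11}}=e^{-\sin^2(x)/4}$. Bound the
indicator of the cube in $\R^{2n}$ by
$e^{4n}e^{-(|\xi_S|^2+|\zeta|^2)/(2R^2)}$, and then average over the Gaussian
variables. This gives
\begin{equation}\label{eq:Fn}
 \E\int\mathcal F^n\,d\xi_S
 \le C^N\E\det(4\Delta\Delta^{\mathsf T}+R^{-2})^{-1}
 \le C^N\E R^{2\corank\Delta}\le C^N .
\end{equation}
The second inequality holds because the product of the nonzero eigenvalues of
$\Delta\Delta^{\mathsf T}$ is a positive integer. The third is
Lemma~\ref{lem:corank}, for small $c_0$.

Let $\mathcal A$ be the event that
\begin{equation}\label{eq:vertical}
 \norm{(0,\omega)}^2\ge c_1N\min\{\omega^2,1\}\qquad\text{for }|\omega|\le R^3 .
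\end{equation}
It depends only on $g_S$ and holds when $g$ is generic. If $\zeta_0$ minimizes
$\norm{(x,\cdot)}$ on $[-2R,2R]$, then
$\norm{(0,\zeta-\zeta_0)}\le2\norm{(x,\zeta)}$. On $\mathcal A$ it follows that
\begin{equation}\label{eq:thin}
 \int e^{-\norm{(x,\zeta)}^2/8}\,d\zeta\le1\quad\text{for all }x,
 \qquad\text{and so }\mathcal F\le1 .
\end{equation}

Keep only the edges between $S$ and $T$, and average over $g_T$. This bounds
the mean of $\int e^{-\Lambda_g/4}\,d\xi_T$ by $\mathcal F^{|T|}$, which is at
most $\mathcal F^{2n}$ on $\mathcal A$. By~\eqref{eq:Fn} and Markov's
inequality, the bounds
\[
 \int e^{-\Lambda_g/4}\,d\xi\le C^N,\qquad
 \int_{\{\mathcal F\le\exp(-N^{0.1})\}}e^{-\Lambda_g/4}\,d\xi
 \le C^Ne^{-nN^{0.1}}
\]
hold on $\mathcal A$, except with probability $2e^{-N}$. It now suffices to
prove that, for generic $g$, no $\xi\in\Xi$ satisfies both
\begin{equation}\label{eq:resonant}
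 \Lambda_g(\xi)\le N^{1.1},\qquad\mathcal F(\xi_S)>\exp(-N^{0.1}).
\end{equation}

\emph{Resonant points fill an interval.} Suppose that~\eqref{eq:resonant}
holds. Put
\begin{align*}
 \Sigma&=\{x:|x|\le N^{0.1},\ \norm{(x,\zeta)}\le N^{0.1}
 \text{ for some }|\zeta|\le2R\},\\
 T'&=\{b\in T:\norm{(g_b,\xi_b)}\le N^{0.1}\}.
\end{align*}
By~\eqref{eq:thin} and the second condition, $\Sigma$ has Lebesgue measure at
least $\frac12\exp(-N^{0.1})$. By the first, $|T'|\ge N/2$. By (G1) and (G3),
some $b_0\in T'$ has $x_0=|g_{b_0}|\in[c,\sqrt{3\log N}]$.

We apply Bogolyubov's convolution argument on the circle $\R/x_0\Z$, with its
Haar probability measure. Let $f$ be the density of the image of the uniform
law on $\Sigma$, and let $\check f$ be its reflection. Then
$\sum|\widehat f|^2\le\norm f_\infty\le N\exp(N^{0.1})$. Let $\mu$ be the law
of $(\varepsilon+\varepsilon')g_b$, for two fair signs and a uniform
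$b\in T'$. By (G3), $0\le\widehat\mu(\omega)\le1-c/\log N$ at all nonzero
frequencies $\omega\in(2\pi/x_0)\Z$ with $|\omega|\le R^3$. Let $w$ be the
Fej\'er kernel with this frequency range, and put $q=\lceil N^{0.2}\rceil$.
Separating the zero frequency gives
\[
 f*\check f*\mu^{*q}*w\ge1-N\exp(N^{0.1})(1-c/\log N)^q\ge\tfrac12 .
\]
On the other hand, $w\le1/4$ at distances at least $1/(NR)$ from zero. Every
point of the circle is thus within $1/(NR)$ of the support of
$f*\check f*\mu^{*q}$.

Consequently each $|x|\le\log N$ is, up to an error $1/(NR)$, a signed sum of
$O(q\log N)$ points of $\Sigma\cup\{g_b:b\in T'\}$. We have
$\norm{(x',0)}\le1$ for $|x'|\le1/(NR)$. By subadditivity, there is
$\zeta(x)$ with
\[
 |\zeta(x)|\le NR,\qquad\norm{(x,\zeta(x))}\le N^{0.4}.
\]

\emph{Rigidity.} Subadditivity and~\eqref{eq:vertical} show that
$\zeta(x+y)-\zeta(x)-\zeta(y)=O(N^{-0.1})$. They also give
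$\zeta(g_b)-\xi_b=O(N^{-0.1})$ for $b\in T'$. By~\eqref{eq:hyers}, there is
$|s|\le NR$ with
\[
 \xi_b=sg_b+O(N^{-0.1}),\qquad b\in T'.
\]
Now use the edges inside $T'$. From~\eqref{eq:resonant} and (G1),
\[
 \sum_{a\ne b\in T'}\sin^2(2sg_ag_b)\le CN^{1.8}\log N .
\]
By (G3), the sum over $b$ is at least $c_1N\sin^2(2sg_a)$. A second
application bounds the double sum below by $c_1^2N^2\min\{s^2,1\}$. Hence
$|\xi_b|\le N^{-0.09}$ for all $b\in T'$.

If $|\xi_i|\ge1/2$, then (G1) and (G3) now give
$\sum_{b\in T'}\sin^2(\xi_ig_b+\xi_bg_i)\ge cN$. By~\eqref{eq:resonant} there
are at most $CN^{0.1}$ such indices, so $\xi\notin\Xi$.
\end{proof}

\section{Convergence at exponential resolution}\label{sec:exp}

\subsection{A polynomial weight}

We return to the sign matrix $X$ and put the noise in the eigenvector
equation. The variables are $E\in\R$ and $v$ in the shell
$N\le|v|^2\le N+1$. From now on, $\norm\cdot_1$ refers to Lebesgue measure.
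Set
\[
 r=(X-E)v,\qquad
 J=\det\begin{pmatrix}X-E&-v\\v^{\mathsf T}&0\end{pmatrix}.
\]
Thus $J$ is the Jacobian of $(v,E)\mapsto(r,|v|^2/2)$. It equals $|v|^2$ times
the determinant of the compression of $X-E$ to $v^\perp$.

For almost every $r$, the solutions with a given $|v|$ correspond to the roots
$E$ of $\sum_j(u_j\cdot r)^2(\lambda_j-E)^{-2}=|v|^2$. The left side is
strictly convex between its poles. There are thus at most two roots in each
spectral gap, and at most $2N$ in all. Each root is within $|r|$ of the
spectrum. By the area formula, every integrable $\psi$ satisfies
\begin{equation}\label{eq:area}
 \iint|\psi(r)J|\,dv\,dE\le N\norm\psi_1 .
\end{equation}

Let $\Omega$ be the event that the gap in~\eqref{eq:gap} exceeds $N^{-0.505}$
and the eigenvalue count in~\eqref{eq:wigner} is at most $N^{0.001}$. On
$\Omega$, for almost every $|r|\le N^{-8}$, exactly two roots are within $|r|$
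of $\lambda_k$. Their directions $v/|v|$ are within $N|r|$ of $u_k$ and $-u_k$,
respectively. At both solutions, $J$ has the sign $(-1)^{k-1}$.

Given a probability density $\psi$, sample $r$ from $\psi$ and $|v|^2$
uniformly from $[N,N+1]$, independently of $(X,u_k)$. On
$\Omega\cap\{|r|\le N^{-8}\}$, choose the solution whose direction is close to
$u_k$. Let $p_\psi(v,E)$ be its subprobability density.

To select these solutions smoothly, put
\[
 \mathcal N(E)=\sum_j\Bigl(\frac12+\frac1\pi\arctan\frac{E-\lambda_j}\eta\Bigr),
 \qquad
 \chi(X,E)=\one_{\{|E|\le2N\}}\,\varphi\bigl(\mathcal N([E])-k+\tfrac12\bigr).
\]
Here $[E]$ is $E$ rounded to $N^{-2}\Z$. The function $\varphi:\R\to[0,1]$ is
smooth, equals $1$ on $[-1/8,1/8]$, and vanishes outside $[-1/4,1/4]$. Expand
$\chi$ in the Walsh monomials $\prod_{e\in\mathcal M}X_e$, indexed by graphs
$\mathcal M$. Let $\widetilde\chi$ keep only the graphs of maximum degree at
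most $d=N^{0.05}$. For any integrable $\psi$, define
\[
 \Phi_\psi(v,E)=(-1)^{k-1}\E\bigl[\psi(r)\,J\,\widetilde\chi(X,E)\bigr].
\]

\begin{lemma}[Low-degree approximation]\label{lem:lowdegree}
We have $\norm{\Phi_\psi}_1\le2N\norm\psi_1$. If $\psi$ is a probability
density giving mass at most $N^{-2}$ to $\{|r|>N^{-8}\}$, then
$\norm{\Phi_\psi-p_\psi}_1\le N^{-c}$.
\end{lemma}

\begin{proof}
A derivative of $\mathcal N$ of order $q$ in the matrix entries is a bounded
sum of imaginary parts of products of $q$ resolvent entries at height $\eta$.
By~\eqref{eq:resolvent}, it is $O(\theta^q)$ with overwhelming probability.
This remains true when $q$ given entries range over $[-1,1]$. Hence every
discrete derivative of $\chi$ of order $q$ has $L^2$ norm $O(\theta^q)$. Sum
over $q$-sets of edges at a vertex $i$ and use Parseval's identity:
\[
 \sum_{\mathcal M}\binom{\deg_{\mathcal M}(i)}q\widehat\chi(\mathcal M)^2
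 \le C_q(N\theta^2)^q=C_qN^{0.04q}.
\]
Therefore $\E|\chi-\widetilde\chi|^2\le C_qN^{1-0.01q}$ for every $q$. There
are $O(N^3)$ values of $[E]$, so $\E\sup_E|\chi-\widetilde\chi|\le N^{-2}$.
With~\eqref{eq:area}, this proves the first claim and lets us replace
$\widetilde\chi$ by $\chi$ in the second.

On $\Omega$, for $|E-\lambda_k|\le N^{-0.505}/2$, we have
\[
 \mathcal N(E)=k-\tfrac12+\tfrac1\pi\arctan\frac{E-\lambda_k}\eta+o(1).
\]
Also $\mathcal N$ is increasing. For $|r|\le N^{-8}$, it follows that $\chi=1$
at the two roots near $\lambda_k$ and $\chi=0$ at all other roots. By the area
formula, this part of the expectation is exactly $p_\psi$.

In general, \eqref{eq:wigner} gives
$\sup_E|\mathcal N([E])-\#\{j:\lambda_j\le E\}|\prec1$. So the number of roots
with $\chi\ne0$ is $\prec1$, and $\Omega^c$ contributes at most $N^{-0.004}$
by~\eqref{eq:gap}. The set $\{|r|>N^{-8}\}$ contributes at most $N^{-1}$
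by~\eqref{eq:area}.
\end{proof}

\subsection{Removing the high frequencies}

Let $m_0$ be the trapezoid equal to $1$ on $[-1,1]$ and supported on
$[-N^2,N^2]$. Put $m_1(\omega)=m_0(\omega/N^3)$, and let $w_0,w_1$ be the
kernels with these Fourier transforms. Writing a trapezoid as a difference of
two triangles gives $\norm{w_j}_1\le1+3N^{-2}$.

\begin{proposition}[Polynomial bandwidth]\label{prop:band}
Let $\Gen_*$ be the set of generic $v$ in the shell for which
\begin{equation}\label{eq:nonresonant}
 \int e^{-\Lambda_v(\xi)/2}\,d\xi\le\exp(-N^{1.1}/6),
\end{equation}
the integral being over the $\xi\in[-R,R]^N$ with more than $N^{1/5}$
coordinates of modulus at least $1$. Let $\psi=w^{\otimes N}$, where $w$ is a
probability density whose Fourier transform is supported on $[-R,R]$. If $c_0$
is small enough, then
\[
 \bigl\lVert\one_{\Gen_*}\bigl(\Phi_\psi-\Phi_{\psi*w_1^{\otimes N}}\bigr)
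 \bigr\rVert_1\le e^{-cN}.
\]
\end{proposition}

\begin{proof}
The kernel of the difference has Fourier transform $\widehat\psi(\xi)$ times
\begin{equation}\label{eq:partition}
 1-\prod_im_1(\xi_i)=\sum_{I_0,I_1}\ \prod_{i\in I_1}(1-m_1)(\xi_i)
 \prod_{i\in I_0}(m_1-m_0)(\xi_i)\prod_{i\notin I}m_0(\xi_i).
\end{equation}
The sum is over disjoint $I_0,I_1$ with $I_1\ne\varnothing$, and
$I=I_0\cup I_1$. All factors lie in $[0,1]$.

\emph{Terms with $|I|>N^{1/5}$.} Their sum is at most $1$. After multiplication
by $\widehat\psi$, it is supported on the domain in~\eqref{eq:nonresonant}.
The polynomial $J\widetilde\chi$ has total degree $O(Nd)$, and its absolute
Walsh coefficients sum to at most $N^{CNd}$. For each monomial,
\[
 \Bigl|\E\Bigl[e^{\ii\xi\cdot Xv}\prod_{e\in\mathcal M}X_e\Bigr]\Bigr|
 \le e^{|\mathcal M|/2-\Lambda_v(\xi)/2}.
\]
The range of $(v,E)$ has volume at most $C^N$. These terms thus contribute at
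most $\exp(CN^{1.05}\log N-N^{1.1}/6)$.

\emph{Terms with $|I|\le N^{1/5}$.} For generic $v$, property (G2) gives
disjoint $v_i$-sets $W_i\subset I^c$, one for each $i\in I_1$. There are
$e^{o(N)}$ choices of $I_0$, $I_1$ and $(W_i)$. We fix one choice and restrict
to the $v$ for which it is valid. Put
\[
 \alpha_i=e_i-\one_{W_i},\qquad S=I\cup\bigcup_iW_i,\qquad T=S^c .
\]

Use Fourier inversion in the coordinates of $S$ only. The frequency $\xi_S$
ranges over a set of volume at most $R^{|I_1|}e^{o(N)}$. On that set
$|\xi_i|\ge N^3$ for $i\in I_1$, while $|\xi_a|\le N^2$ for $a\in W_i$. Hence
$\omega_i=\xi_S\cdot\alpha_i$ satisfies $1\le|\omega_i|\le2R$. The kernel in
each coordinate $b\in T$ is $w_0*w$, an average of translates of $w_0$. Our
bounds are uniform in these translations, so we write it as $w_0(r_b)$.

Condition on the entries outside the block $T\times S$. Expand $J$ along the
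rows and columns in $S$ and along the border. This gives $e^{o(N)}$ summands.
Each is the product of a coefficient of size $e^{o(N)}$, a monomial of degree
$O(|S|)$ in the block, and a minor $\mathfrak m$ of $X_{TT}-E$ omitting at most
$|S|+1$ rows and columns. Likewise, $\widetilde\chi$ has degree at most
$d|S|=O(N^{1/4})$ in the block. It is a sum of $e^{o(N)}$ monomials, whose
coefficients do not depend on $v$ and have $L^2$ norm at most one. It suffices
to treat one minor and one product of monomials.

That product involves $O(N^{1/4})$ rows. For each other row $b\in T$ and each
$i\in I_1$, call $(b,i)$ \emph{active} if row $b$ agrees with
$\varepsilon_{bi}\alpha_i$ on the support of $\alpha_i$, for some sign
$\varepsilon_{bi}$. These events are independent and have probability
$2^{-L}\ge4\kappa$. Condition on everything except the active signs, and let
$r_b^\circ$ be the value of $r_b$ when those signs are set to zero. The sign
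$\varepsilon_{bi}$ contributes $\varepsilon_{bi}\omega_iv_b$ to the phase
$\xi_S\cdot r_S$. It contributes $\varepsilon_{bi}\delta_i$ to $r_b$, where
$\delta_i=\alpha_i\cdot v$ and $|\delta_i|\le N^{-5}$.

To absorb these small shifts, define
\[
 \overline w(x)=\sum_{q\ge0}N^{-4q}\sup_{|y-x|\le N^{-4}}|w_0^{(q)}(y)| .
\]
Bernstein's inequality gives $\|w_0^{(q)}\|_p\le N^{2q}\norm{w_0}_p$ for
$p=1,\infty$. Also, the local supremum of $|f|$ in this formula has integral at
most $\norm f_1+2N^{-4}\norm{f'}_1$. Hence $\norm{\overline w}_1\le1+CN^{-2}$
and $\norm{\overline w}_\infty\le CN^2$.

Expand each factor $e^{\ii\varepsilon x}=\cos x+\ii\varepsilon\sin x$ of the
phase. Averaging a term with $q$ sine factors produces a $q$th finite
difference of $w_0$, of modulus at most $N^{-q}\overline w(r_b^\circ)$. With
$i$ ranging over the active pairs of row $b$, we get
\begin{equation}\label{eq:row}
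 \Bigl|\E_\varepsilon\Bigl[w_0(r_b)\prod_ie^{\ii\varepsilon_{bi}\omega_iv_b}\Bigr]\Bigr|
 \le\overline w(r_b^\circ)\prod_i\bigl(|\cos\omega_iv_b|+N^{-1}\bigr).
\end{equation}

Multiply~\eqref{eq:row} over the independent rows. If $i$ belongs to at least
$\kappa N$ active pairs, (G3) bounds its cosine factors by
$\Theta_i=e^{1-c_1N/2}$. Otherwise they are bounded by $\Theta_i=e$. The
variables $\Theta_i$ do not depend on $v$, $E$ or $\xi_S$. They are independent
of each other and of the entries outside the block. By Hoeffding's inequality,
$\E\Theta_i\le e^{-c_2N}$, with $c_2>0$ independent of $c_0$.

It remains to integrate over $v$. The vector $(r_b^\circ)_{b\in T}$ is
$(X_{TT}-E)v_T$ plus a linear function of $v_S$. If $\mathfrak m\ne0$, change
variables from the coordinates of $v$ indexed by the columns of $\mathfrak m$
to the $r_b^\circ$ indexed by its rows. The Jacobian is $|\mathfrak m|$. Bound
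the remaining $O(|S|)$ kernels by $\norm{\overline w}_\infty$, and let the
remaining $O(|S|)$ coordinates range over $[-N,N]$. This gives
\[
 \int|\mathfrak m|\prod_{b\in T}\overline w(r_b^\circ)\,dv
 \le N^{C|S|}(1+CN^{-2})^N=e^{o(N)} .
\]
Integrating over $\xi_S$ and $|E|\le2N$ and taking expectations bounds the term
by $e^{o(N)}(Re^{-c_2N})^{|I_1|}$. Choose $c_0\le c_2/2$. Since
$I_1\ne\varnothing$, the sum of all these terms is at most $e^{-cN}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w_*(x)=(1-\cos Rx)/(\pi Rx^2)$, a probability density with Fourier
transform supported on $[-R,R]$. Put $\psi_*=w_*^{\otimes N}$. Under $\psi_*$
we have $|r|\le R^{-1/2}$, except with probability $CN^2R^{-1/2}$. Let
$\psi_\circ$ be the centered Gaussian density with covariance $N^{-20}I$. Then
$\norm{\psi_\circ*\psi_*-\psi_\circ}_1\le e^{-cN}$.

Proposition~\ref{prop:band} applies to both $\psi_*$ and $\psi_\circ*\psi_*$.
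Since $\norm{w_1'}_1\le2N^5$, convolving $w_1^{\otimes N}$ with either of them
changes it by $O(N^{-4})$ in $L^1$. Lemma~\ref{lem:lowdegree} therefore gives
\begin{equation}\label{eq:two-scales}
 \norm{\one_{\Gen_*}(p_{\psi_*}-p_{\psi_\circ})}_1\le N^{-c}.
\end{equation}

We next identify the law of the direction under $p_{\psi_\circ}$. Fix
$X\in\Omega$ and $|v|$, and put $t=N^{-20}/|v|^2$. Rescaling $v$ to $\Sph$
changes the noise covariance to $tNI$. Except with exponentially small
probability, both the rescaled solution and $v_k(X+\sqrt t\,G)$ lie within
$N^{-6}$ of $\pm v_k(X)$.

On these two caps, let $M_X$ be the matrix $M$ of Section~\ref{sec:density}
for $H=X$. It has $k-1$ negative eigenvalues and $\norm{M_X^{-1}}\le N$. The
area formula on $\Sph$, integrated over $E$, shows that the solution has
density $\phi(Xv)\E|\det(M_X+B)|$ with respect to $\sigma$. Here $B$ is a
Gaussian scalar of variance $t$. By~\eqref{eq:KR}, $v_k(X+\sqrt t\,G)$ has a
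density of the same form, with $B=\sqrt t\,(PGP-N^{-1}v^{\mathsf T}Gv)$. In
both formulas we restrict to $\norm B\le N^{-9}$, which removes exponentially
small mass. Both densities then equal $(1+O(N^{-1}))\phi(Xv)|\det M_X|$.

By Proposition~\ref{prop:poly} and~\eqref{eq:gap}, the law of the direction
under $p_{\psi_\circ}$ is thus within $N^{-c}$ of uniform in total variation.
By Lemma~\ref{lem:generic} and Proposition~\ref{prop:global}, all directions
outside a set of measure $N^{-c}$ have their entire ray in the shell contained
in $\Gen_*$. Indeed, rescaling $g$ by a factor in $[0.99,1.01]$ rescales $\xi$,
with a Jacobian at most $C^N$.

It follows from~\eqref{eq:two-scales} that the direction under $p_{\psi_*}$ is
also within $N^{-c}$ of uniform, after decreasing $c$. Couple it maximally to
$U$. By construction, this direction is within $NR^{-1/2}$ of $u_k$, except
with probability $\PP(\Omega^c)+CN^2R^{-1/2}$. This proves~\eqref{eq:main}.

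For the converse, $u_k$ takes at most $2\cdot2^{N(N-1)/2}$ values. A cap of
Euclidean radius $\delta\le1$ has uniform measure at most $\delta^{N-1}/2$.
Every coupling thus satisfies
$\PP(|u_k-U|\le\delta)\le(2^{N/2}\delta)^{N-1}$. Take $\delta=2^{-N/2-1}$.
\end{proof}

\section{Digits and coordinate statistics}

\begin{proof}[Proof of Corollary~\ref{cor:digits}]
Use the coupling in~\eqref{eq:main}, and suppose that $|u_k-U|\le e^{-cN}$.
The two integer vectors in (a) agree unless some $U_i$ is within $e^{-cN}$ of
$2^{-m}\Z$. Each $U_i$ has density at most $C\sqrt N$, so this has probability
at most $CN^{3/2}2^me^{-cN}$. The bound is exponentially small for
$m\le cN/2$, which proves (a) with a smaller constant. Part (b) is the case
$k=N$ of~\eqref{eq:main}.
\end{proof}

Limit laws for the coordinates also transfer, without a separate comparison
for each statistic.

\begin{corollary}[Smallest coordinate and participation ratio]
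For any sequence $k=k_N$, the following hold in distribution:
\[
 \sqrt{2/\pi}\,N^{3/2}\min_i|u_k(i)|\longrightarrow\operatorname{Exp}(1),
 \qquad
 \sqrt N\Bigl(N\sum_iu_k(i)^4-3\Bigr)\longrightarrow N(0,24).
\]
\end{corollary}

\begin{proof}
Both statistics have polynomial Lipschitz constants on the sphere. By
Theorem~\ref{thm:main}, we may replace $u_k$ by $g/|g|$ for a standard
Gaussian vector $g$. The first limit follows from
$\PP(|g_1|\le x)\sim\sqrt{2/\pi}\,x$ as $x\downarrow0$. The second statistic
equals $N^{-1/2}\sum_i(g_i^4-6g_i^2+3)+o_{\PP}(1)$, and the summands are
centered with variance $24$.
\end{proof}

The first limit answers, for this ensemble, the question
in~\cite[Section~4.2]{OVW} whether the law of the smallest coordinate is
universal.

\end{document}
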